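# On the Glivenko-Cantelli Theorem for Plane Sets with Cusps

Claude

*Autonomous unpublished manuscript*

**Summary.** The arbitrary unions of congruent copies of a fixed bounded plane Hölder domain form a Glivenko-Cantelli class for every absolutely continuous distribution. This fails for a sufficiently short cusp of width $\exp(-(\log 1/r)^\beta)$, $\beta>2$. We also treat plane sets whose boundaries have, at each point and each small scale $\delta$, a radial needle-shaped hole whose direction may change with the scale. Here any fixed power of $\delta$ is a sufficient width, while $\delta^{(\log\log 1/\delta)^{1+\varepsilon}}$ is not. The proof yields a density theorem, valid along a subsequence of scales, for rectangles of polynomial eccentricity and arbitrary orientation.

Let $P$ be a probability measure on the plane, and let $P_{n\omega}$ be the empirical distributions of an independent sample from $P$. For a class $\mathfrak A$ of Borel sets put

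$$G_n(\omega)=\sup_{A\in\mathfrak A}|P_{n\omega}(A)-P(A)|.$$

Following Topsøe [11], we write $G(P,\mathfrak A)=0$ if $G_n\to0$ almost surely, and $\underline G(P,\mathfrak A)\ge c$ if $\liminf G_n\ge c$ almost surely. Lebesgue measure is $\lambda$, the non-atomic part of $P$ is $P_c$, and the uniform distribution on $U=[0,1)^2$ is $P_0$. Open discs are written $S(x,\delta)$.

The paper [11] studies sets whose boundary misses a disc of radius $\eta(\delta)$ centred within distance $\delta$ of any boundary point. By the theorem of Mejlbro included there, these sets obey the Glivenko-Cantelli theorem for $P_c\ll\lambda$ if $\int_0\eta(\delta)^2\delta^{-3}\,d\delta=\infty$, and this condition is sharp. Among the applications are classes of arbitrary unions, such as the unions of discs of a fixed radius.

For an open set $K$, let $\mathfrak U(K)$ be the class of all unions of congruent copies of $K$. Mejlbro's test covers $\mathfrak U(K)$ when $K$ is a bounded Lipschitz domain, but no longer when $K$ has an outward cusp of width $r^\alpha$, $\alpha>1$. Two questions suggest themselves:

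1) Is $\mathfrak U(K)$ nevertheless a Glivenko-Cantelli class when $K$ is a bounded Hölder domain? Is it so whenever the boundary of $K$ is locally a continuous graph?

2) How thin may the holes in [11] be if they are needles pointing at the boundary point?

The obstacle is Nikodym's example [9] of a set of positive area each point of which can be reached along a line that otherwise avoids the set. We have to find out how much such lines can be thickened.

Let $\eta$ be non-decreasing on $(0,\delta_0]$, where $\delta_0\le1$, with $0<\eta(\delta)\le\delta/2$. For a closed plane set $D$, a point $x$ and a unit vector $e$, consider the property

$$S(x+re,\eta(\delta))\cap D=\emptyset\qquad\text{for all } r\in[\delta/2,\delta]. \tag{1}$$

We say that $D$ satisfies

- the *cusp condition* if for every $x\in D$ there is an $e$ such that (1) holds for all $\delta\le\delta_0$;
- the *needle condition* if for every $x\in D$ and every $\delta\le\delta_0$ there is an $e$ such that (1) holds.

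Let $\mathfrak C_\eta$ and $\mathfrak N_\eta$, respectively, be the classes of Borel sets whose boundaries satisfy these conditions. Put

$$J(\eta)=\int_0^{\delta_0}\frac{d\delta}{\delta\,\log(1/\eta(\delta))}.$$

By a Hölder domain we mean a domain which near each boundary point is, in suitable orthogonal coordinates, the region above the graph of a Hölder continuous function.

**Theorem 1.** (i) *If $J(\eta)=\infty$, every closed plane set satisfying the cusp condition is a $\lambda$-null set, and $G(P,\mathfrak C_\eta)=0$ whenever $P_c\ll\lambda$. In particular, $G(P,\mathfrak U(K))=0$ for such $P$ and every bounded plane Hölder domain $K$.*

(ii) *Let $\beta>2$ and $\varepsilon>0$. If $r_0$ is small enough and*

$$K=\{(r,v):0<r<r_0,\ |v|<\exp(-(\log 1/r)^\beta)\},$$

*then some $A\in\mathfrak U(K)$ has $P_0(\partial A)\ge1-\varepsilon$, and $\underline G(P_0,\mathfrak U(K))\ge1-\varepsilon$.*

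**Theorem 2.** (i) *If $\eta(\delta)\ge\delta^\alpha$ for some $\alpha$ and all small $\delta$, every closed plane set satisfying the needle condition is a $\lambda$-null set, and $G(P,\mathfrak N_\eta)=0$ whenever $P_c\ll\lambda$.*

(ii) *Let $J(\eta)<\infty$ and $\varepsilon>0$. If $\delta_0$ is decreased sufficiently, some compact $D$ with $P_0(D)\ge1-\varepsilon$ satisfies the needle condition, and $\underline G(P_0,\mathfrak N_\eta)\ge1-\varepsilon$.*

Thus, for $\eta(\delta)=\frac\delta2\exp(-c(\log1/\delta)^\beta)$ with $c,\beta>0$ and $\delta_0$ small, we have $G(P_0,\mathfrak N_\eta)=0$ *exactly when* $\beta\le1$. With round holes no $\beta>0$ is admissible. Part (ii) applies already to $\eta(\delta)=\delta^{(\log\log1/\delta)^{1+\varepsilon}}$.

Part (i) of Theorem 2 comes from a statement about arbitrary measurable sets. For $0<\delta<1$ let $\mathfrak R_\alpha(x,\delta)$ consist of all rectangles, of any orientation, with centre $x$ and sides $2\delta$ and $2w$, where $\delta^\alpha\le w\le\delta$.

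**Theorem 3.** *Let $E$ be a measurable plane set and let $\alpha\ge1$. For almost every $x\in E$,*

$$\limsup_{\delta\to0}\ \inf_{V\in\mathfrak R_\alpha(x,\delta)}\frac{\lambda(E\cap V)}{\lambda(V)}=1 .$$

By (ii), Theorem 2, the power $\delta^\alpha$ cannot be replaced here by any $\eta$ with $J(\eta)<\infty$.

Some earlier work should be mentioned. That the density theorem fails for rectangles of arbitrary orientation goes back to Nikodym's set (1927); see also Busemann and Feller [2]. Córdoba [4] proved in 1977 that the maximal operator over rectangles of one length and of eccentricity $2^L$ has $L^2$ norm $O(\sqrt L)$. Keich [6] gave constructions of Besicovitch type with the matching logarithmic area. Córdoba's bound, used on well separated scales, reaches only $\beta\le\frac12$ in the family above. Our main new estimate, Lemma 4, shows that on average over a number of lengths comparable to $L$, the factor $\sqrt L$ drops to $\sqrt{\log L\log\log L}$, as a bound from $L^2$ to local $L^1$.

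Round holes were studied further by Koskela and Rohde [7] and by Nieminen [8]. Cholaquidis, Cuevas and Fraiman [3] proved a Glivenko-Cantelli theorem under a uniform cone condition, a case of $\mathfrak C_\eta$ with linear $\eta$. The work nearest to Theorem 1 that we know of is a recent preprint of Altaf [1] on the area of neighbourhoods of truncated Nikodym sets.

We do not know what happens in (ii), Theorem 1 for $1<\beta\le2$, nor whether $J(\eta)=\infty$ suffices in (i), Theorem 2. The positive results are proved in the plane only.

From probability theory we need one result, namely Theorem 1 of [11] combined with the consequence drawn there from Lemma 2. In the plane it reads: *if*

$$P_c\Big(\bigcap_n\{x:d(x,\partial A_n)<\delta_n\}\Big)=0 \tag{2}$$

*for all sequences $A_n\in\mathfrak A$ and $\delta_n\downarrow0$, then $G(P,\mathfrak A)=0$.*

**Lemma 1.** *Fix $\eta$, and let $P_c\ll\lambda$. If all closed sets satisfying the cusp condition are $\lambda$-null, then $G(P,\mathfrak C_\eta)=0$. The same holds for the needle condition and $\mathfrak N_\eta$.*

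*Proof.* Given sets $A_n$ in the class, Hausdorff's selection theorem lets us pass to a subsequence along which $\partial A_n$ has a closed topological limit $D$. The intersection in (2) lies in $D$.

Each $x\in D$ is a limit of points $x_n\in\partial A_n$. Let $e$ be a limit point of vectors $e_n$ for which (1) holds at $x_n$ with respect to $\partial A_n$. If $S(x+re,\eta(\delta))$ met $D$, then $S(x_n+re_n,\eta(\delta))$ would meet $\partial A_n$ for infinitely many $n$. Hence $D$ inherits the condition in question, so $\lambda(D)=0$ and (2) holds. ∎

## Glivenko-Cantelli Results for Cusps and Needles

Let $\mathfrak D_t$ be the family of half-open dyadic squares of side $2^{-t}$. For $x=(s,y)$, let $Q_t(x)$ be the square of $\mathfrak D_t$ containing $x$, and let $I_t(s)$ be its projection on the first axis. Call $x$ *$t$-central* if it lies in the square concentric with $Q_t(x)$ and of half its side. The letter $C$ denotes absolute constants.

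For $x=(s,y)\in U$, a slope $p\in[-1,1]$ and integers $t\ge1$ and $u$, consider the tube

$$\{(\xi,\zeta):\ \xi\in I_t(s),\ |\zeta-y-p(\xi-s)|\le2^{-u}\}.$$

Let $\varphi^{x,p}_{t,u}$ be its indicator function multiplied by $2^{t+u-1}$, so that its integral is 1.

**Lemma 2.** *Let $1\le t\le t'$ and $0\le L\le L'$ be integers, and let $u$ be the largest integer $\le L$ with $|p-p'|\le2^{t'-u}$. Then $u\ge0$ and*

$$\int\varphi^{x,p}_{t,L}\,\varphi^{x',p'}_{t',L'}\,d\lambda\le32\,\varphi^{x,p}_{t,u-2}(x').$$

*Proof.* We have $u\ge0$ because $|p-p'|\le2$. If $u<L$, then

$$2^{t'-u-1}<|p-p'|\le2^{t'-u}. \tag{3}$$

Suppose that the tubes meet, and write $x'=(s',y')$. Then $I_{t'}(s')\subset I_t(s)$. At the abscissa of any common point, the two axes are at vertical distance at most $2^{1-L}$. At $s'$ their distance is therefore at most $2^{1-L}+2^{-u}<2^{2-u}$, whence $\varphi^{x,p}_{t,u-2}(x')=2^{t+u-3}$.

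The abscissae of the common points fill a length of at most

$$\min\big(2^{-t'},\,2^{2-L}/|p-p'|\big)\le2^{3-L+u-t'},$$

and each vertical section of the intersection has length at most $2^{1-L'}$. Multiplying these two bounds by $2^{t+L-1}2^{t'+L'-1}$ gives $2^{t+u+2}$. ∎

*Proof of* (i), *Theorem* 1. Suppose that $D$ satisfies the cusp condition and $\lambda(D)>0$. The admissible pairs $(x,e)$ form a closed set, so $e=e(x)$ may be chosen Borel measurable. After interchanging the axes if necessary, the set $F$ of those $x\in D$ for which $e(x)$ has a slope $p(x)\in[-1,1]$ has positive measure. Put $p=0$ off $F$.

Let $0<\varepsilon<1/8$. Choose a dyadic square of side at most $\delta_0$ in which $F$ has density above $1-\varepsilon$, and rescale it to $U$. The rescaled $\eta$ is defined on $(0,1]$ and still has $J(\eta)=\infty$.

Let $L_t$ be the least integer with $2^{-L_t}<\eta(2^{-t-3})$. The $L_t$ are positive and non-decreasing, and $\sum1/L_t=\infty$. Choose $T$ with $H=\sum_{t=1}^T1/L_t\ge1$, and put

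$$c_t=\frac1{HL_t},\qquad M=\sum_{t=1}^Tc_t\int_U\varphi^{x,p(x)}_{t,L_t}\,dx .$$

Expand $\int M^2$, reduce to $t\le t'$ by symmetry, and apply Lemma 2. For fixed $x,x',t$, relation (3) shows that each value $u<L_t$ comes from at most one $t'$. Since $c_{t'}\le c_t$ and $\sum c_{t'}=1$, we obtain

$$\int M^2\le64\sum_tc_t\int_U\!\int_U\Big(\varphi^{x,p(x)}_{t,L_t-2}(x')+c_t\sum_{u=0}^{L_t-1}\varphi^{x,p(x)}_{t,u-2}(x')\Big)dx'\,dx\le64\sum_tc_t(1+c_tL_t)\le128 .$$

Now let $x\in F\cap U$ be $t$-central, and put $\delta=2^{-t-3}$. The points $x+re(x)+(0,v)$ with $\delta/2\le r\le\delta$ and $|v|\le2^{-L_t}$ lie in $Q_t(x)\setminus D$. They make up at least $1/24$ of the tube of $\varphi^{x,p(x)}_{t,L_t}$. For each $t$ such points $x$ have measure at least $1/4-\varepsilon\ge1/8$. Hence

$$\frac1{192}\le\int_{U\setminus F}M\le\sqrt{128\,\varepsilon},$$

which is false for small $\varepsilon$. So $\lambda(D)=0$, and Lemma 1 applies.

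Finally, let $K$ be a bounded Hölder domain, with exponent $\theta\le1$, and let $\alpha>1/\theta$. There is a $\delta_0$ such that every $z\in K$ has a unit vector $e$ with $S(z+re,r^\alpha)\subset K$ for $0<r\le\delta_0$. Indeed, near the boundary we take the vertical direction in one of finitely many charts and use $r^\alpha+O(r^{\alpha\theta})<r$; elsewhere any direction will do.

Every $A\in\mathfrak U(K)$ then has the same property, and by a passage to the limit it holds at all $z\in\bar A$. As $A$ is open, the discs miss $\partial A$. Thus $\mathfrak U(K)\subset\mathfrak C_\eta$ with $\eta(\delta)=(\delta/2)^\alpha$, and $J(\eta)=\infty$. ∎

When the direction changes with the scale, one value of $u$ can come from many $t'$. The next lemma shows that this costs only a logarithm on average.

**Lemma 3.** *Let $p_1,\dots,p_T$ be real numbers, and let $\nu_0,\dots,\nu_{L-1}$ be measures on the line, each of mass at most $m$. Then*

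$$\sum_{t=1}^T\sum_{u=0}^{L-1}\nu_u\{z:2^{t-u-1}<|z-p_t|\le2^{t-u}\}\le3(T+L)(1+\log_2T)\,m .$$

*Proof.* Let $n(z,r)$ be the number of indices $i$ with $|p_i-z|\le r$. Call an integer $k$ a *jump* of $z$ if

$$n(z,2^{k+1})\ge\max\big(1,\,2n(z,2^{k-2})\big).$$

Along the jumps in one residue class modulo 3, the numbers $n(z,2^{k+1})$ lie in $[1,T]$ and at least double each time. So every $z$ has at most $h=3(1+\log_2T)$ jumps.

Suppose that $2^{k-1}<|z-p_t|\le2^k$. The closed intervals of radius $2^{k-2}$ about $z$ and $p_t$ are disjoint. Their union contains $p_t$ and lies within distance $2^{k+1}$ of either centre. Hence $k$ is a jump of the centre whose interval has the smaller count, or of both centres in case of equality.

There are at most $Th$ pairs $(t,u)$ for which $t-u$ is a jump of $p_t$, and they contribute at most $Thm$. In the other terms $z$ is counted only if $t-u$ is a jump of $z$. For given $u$ and $z$ this allows at most $h$ values of $t$, so these terms contribute at most $Lhm$. ∎

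Let $g\ge0$ be constant on the squares of some $\mathfrak D_L$, and for $t\le L$ put

$$N_tg(x)=\sup_\ell\ 2^t\int_{\ell\cap Q_t(x)}g .$$

The integral is with respect to length, and $\ell$ runs over the lines through $x$ not parallel to an axis. By continuity, rational slopes give the same supremum. In particular $N_tg$ is measurable.

**Lemma 4.** *Let $8\le T\le L$ be integers and put $B=(L/T)\log T$. If $g\ge0$ is constant on the squares of $\mathfrak D_L$, then*

$$\frac1T\sum_{t=1}^T\int_UN_tg\,d\lambda\le C\,(B\log B)^{1/2}\Big(\int_Ug^2\,d\lambda\Big)^{1/2}.$$

*Proof.* Put $g=0$ off $U$. By symmetry it suffices to treat slopes in $[-1,1]$. Choose measurable slopes $p_t(x)$ which give at least half the supremum, and put

$$M_u=\frac1T\sum_{t=1}^T\int_U\varphi^{x,p_t(x)}_{t,u}\,dx,\qquad M=M_L,\qquad X=\int M^2<\infty .$$

The value of $g$ at a point is at most twice its mean over the vertical segment of length $2^{1-L}$ centred there. The left side in the lemma is therefore at most $C\int gM$. By the Cauchy-Schwarz inequality it remains to prove $X\le CB\log B$.

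Let $M^*$ be the centred Hardy-Littlewood maximal function of $M$ along vertical lines. For $u\le L$, the mean of $\varphi^{x,p}_{t,L}$ over the vertical segment of length $2^{2-u}$ centred at $x'$ is at least $\frac12\varphi^{x,p}_{t,u}(x')$. Hence $M_u\le2M^*$.

Fix $x'\in U$. For $0\le u\le L$ define a measure on the slopes by

$$\nu_u(Z)=\frac1T\sum_{t=1}^T\int_{\{x\in U:\,p_t(x)\in Z\}}\varphi^{x,p_t(x)}_{t,u-2}(x')\,dx .$$

Its mass is $M_{u-2}(x')\le2M^*(x')$. Expand $X$, reduce to $t\le t'$, and use Lemma 2 and (3). This gives

$$X\le\frac{64}T\int_U\sum_{t'=1}^T\Big(\nu_L(\mathbb R)+\sum_{u=0}^{L-1}\nu_u\{z:2^{t'-u-1}<|z-p_{t'}(x')|\le2^{t'-u}\}\Big)dx' .$$

Lemma 3, applied at each $x'$, now yields $X\le CB\int_UM^*$.

Since $\int M=1$, the weak $L^1$ and the $L^2$ maximal inequalities give

$$\lambda(U\cap\{M^*>a\})\le\min(1,\ C/a,\ CX/a^2).$$

Integrating in $a$, we find $\int_UM^*\le C\log(2+X)$. Thus $X\le CB\log(2+X)$. As $X$ is finite and $B\ge2$, it follows that $X\le CB\log B$. ∎

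*Proof of Theorem* 3. We may take $\alpha$ to be an integer. The infimum in the theorem is attained and is continuous in $x$. If the theorem fails, there are therefore a $c\in(0,1)$ and a bounded measurable $F\subset E$ with $\lambda(F)>0$ having the following property. For all $x\in F$ and all $\delta$ below a fixed bound, some $V\in\mathfrak R_\alpha(x,\delta)$ satisfies

$$\lambda(V\setminus F)\ge c\,\lambda(V). \tag{4}$$

Put $T_k=(4\alpha)^k$, and let $f_k$ be obtained by averaging the indicator of $F$ over the squares of $\mathfrak D_{T_k}$. By orthogonality,

$$\sum_k\int(f_{k+1}-f_k)^2\le\lambda(F)<\infty. \tag{5}$$

Let $k$ be large, and put $g=1-f_{k+1}$ and $\gamma=c^2/1024$. We claim that

$$N_tg(x)\ge\gamma\qquad\text{if }T_k<t\le2T_k\text{ and }x\in F\text{ is }t\text{-central}. \tag{6}$$

Take $\delta=2^{-t-4}$ and $V$ as in (4), with sides $2\delta$ and $2w$. Let $V'$ be the concentric rectangle with doubled sides. The squares of $\mathfrak D_{T_{k+1}}$ have diameter below $\delta^\alpha\le w$, so those meeting $V$ lie in $V'$. Consequently $\int_{V'}g\ge4c\delta w$. The part of $V'$ within distance $c\delta/4$ of $x$ has area at most $2c\delta w$. The integral of $g$ over the rest is thus at least $2c\delta w=\frac c8\lambda(V')$.

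Let $\rho(e)\le3\delta$ be the distance from $x$ to $\partial V'$ in the direction $e$, and let $\Theta=\{e:\rho(e)>c\delta/4\}$. In polar coordinates,

$$\int_\Theta\int_0^{\rho(e)}g(x+re)\,r\,dr\,de\ge\frac c{16}\int_\Theta\rho(e)^2\,de .$$

Hence some $e\in\Theta$, not parallel to an axis, satisfies

$$\int_0^{\rho(e)}g(x+re)\,dr\ge\frac{c\rho(e)}{16}\ge\frac{c^2\delta}{64}.$$

This segment lies in $Q_t(x)$ because $x$ is $t$-central, and (6) follows.

Call $Q\in\mathfrak D_{T_k}$ *full* if $f_k\ge1-\gamma/4$ on $Q$. On a full square $g\le|f_{k+1}-f_k|+\gamma/4$. For each $t$ in (6) we therefore have $N_t|f_{k+1}-f_k|\ge\gamma/2$ on at least one eighth of $Q$. Rescale $Q$ to $U$ and apply Lemma 4 with $T=T_k$ and $L=(4\alpha-1)T_k$. Then $B$ is a constant multiple of $k$, and we get

$$\int_Q(f_{k+1}-f_k)^2\ge\frac{c'\lambda(Q)}{k\log k},$$

where $c'>0$ depends only on $c$ and $\alpha$. By the dyadic density theorem, the full squares have total area at least $\lambda(F)/2$ for large $k$. Since $\sum1/(k\log k)=\infty$, this contradicts (5). ∎

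*Proof of* (i), *Theorem* 2. Let $D$ satisfy the needle condition, let $x\in D$, and let $\delta$ be small. Take $e$ as in (1). The rectangle centred at $x$, with side $2\delta$ along $e$ and side $2\eta(\delta)$ across, belongs to $\mathfrak R_\alpha(x,\delta)$. At least a quarter of its area lies outside $D$. By Theorem 3, $\lambda(D)=0$, and Lemma 1 completes the proof. ∎

## Nikodym Sets with Thick Lines of Access

Both negative results rest on one construction. The line through $x$ is bent successively through pinholes in a sequence of vertical screens which approach $x$ slowly.

**Lemma 5.** *Let $2\le n_1\le n_2\le\cdots$ be integers with $n_{t+1}\le2n_t$, and put $m_t=n_1+\dots+n_t$. There are open sets $W_1,W_2,\dots$, invariant under integer translations, with the following properties.*

(a) *$\lambda(W_t\cap U)\le C/n_t$.*

(b) *For every $x$ there is a unit vector $e$ such that, for each $r\in(0,1]$, we have $S(x+re,4^{-m_t})\subset W_t$ for some $t\ge1$ with $2^{-t}\le r\le2^{4-t}$.*

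*Proof.* For $x=(s,y)$ and $t\ge0$ put $b_t=2^{-t}(\lfloor2^ts\rfloor-1)$. Then $2^{-t}\le s-b_t<2^{1-t}$, and $b_t-b_{t-1}$ equals $2^{-t}$ or $2^{1-t}$. Divide each $[b_{t-1},b_t]$ into $n_t$ equal parts, and list all division points as $b_0=\sigma_0<\sigma_1<\cdots$.

Write $t(j)=t$ if $m_{t-1}<j\le m_t$, where $m_0=0$, and put $d_j=\sigma_j-\sigma_{j-1}$. For $t=t(j)$ we have

$$\frac{2^{-t}}{n_t}\le d_j\le\frac{2^{1-t}}{n_t},\qquad s-\sigma_j\ge2^{-t},\qquad\frac{d_j}{s-\sigma_j}\le\frac2{n_t}\le1. \tag{7}$$

We identify lines with affine functions. Let $\ell_{-1}$ be the horizontal line through $x$. For $j\ge0$ let $\ell_j$ join $x$ to $(\sigma_j,v_j)$, where $v_j$ is the largest multiple of $4^{-j}$ not exceeding $\ell_{j-1}(\sigma_j)$. The slopes $p_j$ satisfy

$$0\le p_j-p_{j-1}\le4^{-j}/(s-\sigma_j).$$

We have $s-\sigma_0\ge1$, and $s-\sigma_j\ge\frac12(s-\sigma_{j-1})$ by (7). So the slopes increase to a limit in $[0,2]$, and the limit line $\ell$ satisfies

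$$|\ell-\ell_j|\le\sum_{i>j}4^{-i}2^{i-j+1}=2\cdot4^{-j}\qquad\text{on }[\sigma_{j-1},s]. \tag{8}$$

Define $W_t$ as the union, over all $x$ and all $j$ with $t(j)=t$, of the parallelograms

$$\{(\xi,\zeta):\ |\xi-\sigma_j|<2d_j,\ |\zeta-\ell_j(\xi)|<5\cdot4^{-j}\}. \tag{9}$$

The construction commutes with integer translations.

To prove (b), let $e$ point to the left along $\ell$. For $0<r\le1$ the abscissa $\xi$ of $x+re$ lies in some $[\sigma_{j-1},\sigma_j]$. With $t=t(j)$ we have $2^{-t}\le s-\xi\le2^{2-t}$, hence $2^{-t}\le r\le2^{4-t}$. Since $4^{m_t}\ge2^tn_t$, the radius $4^{-m_t}$ is at most $\min(d_j,4^{-j})$. By (8), the disc in (b) lies in (9).

To prove (a), it suffices to bound the area of the union of the parallelograms arising from $x\in U$. Fix $t$ and a dyadic interval $I=[a,a')\subset[0,1)$ of length $2^{-t}$, and let $x$ range over $I\times[0,1)$. The points $\sigma_0,\dots,\sigma_{m_t}$ then do not depend on $x$.

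A *pencil of order $j$* is the set of lines through one point of abscissa $\sigma_j$ with slopes in a compact interval. Its *opening* is the length of that interval. For $j\le m_t$ we shall cover all the lines $\ell_j$ by $k_j$ pencils of order $j$ with total opening $\Delta_j$. We can start with $k_0=\Delta_0=1$.

Split a pencil of order $j-1$ and opening $\Delta$ according to the value $v_j$ to which its lines are rounded at $\sigma_j$. There are at most $4^jd_j\Delta+2$ pieces. Consider one piece, with slopes from $q'$ to $q''$, and let $q$ be the slope from its apex to $(\sigma_j,v_j)$. Then $0\le(q'-q)d_j\le4^{-j}$. If $\ell_{j-1}$ belongs to the piece, then

$$p_j=q+(p_{j-1}-q)\kappa(s),\qquad\kappa(s)=1+\frac{d_j}{s-\sigma_j}=\frac{s-\sigma_{j-1}}{s-\sigma_j}.$$

As $\kappa$ decreases on $I$, the resulting lines $\ell_j$ lie in one pencil of order $j$ with opening

$$(q''-q)\kappa(a)-(q'-q)\kappa(a')\le(q''-q')\kappa(a)+\frac{4^{-j}2^{-t}}{(a-\sigma_j)^2}.$$

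Put $\mu_j=4^{-j}k_j$ and $\Gamma_j=(a-\sigma_j)\Delta_j$. Summing over the pieces and using (7) with $s=a$, we obtain

$$\mu_j\le\frac{\mu_{j-1}}2+\frac{2\Gamma_{j-1}}{n_{t(j)}},\qquad\Gamma_j\le\Gamma_{j-1}+2^{t(j)-t}\mu_j,\qquad\mu_0=1,\quad\Gamma_0\le2 .$$

Let $\bar\Gamma_j=\max(2,\Gamma_0,\dots,\Gamma_j)$. The assumptions on the $n_t$ give $n_{t(j)}\le2^{(j-i+1)/2}n_{t(i)}$ for $1\le i\le j$. Iteration of the first inequality therefore yields

$$\mu_j\le2^{-j}+10\,\bar\Gamma_{j-1}/n_{t(j)} .$$

The second inequality now gives

$$\bar\Gamma_j\le\bar\Gamma_{j-1}\big(1+2^{-j}+10\cdot2^{t(j)-t}/n_{t(j)}\big).$$

Since $\sum_{j=1}^{m_t}2^{t(j)-t}/n_{t(j)}\le2$, we conclude that $\bar\Gamma_j\le C$ for all $j\le m_t$.

For a fixed $j$ with $t(j)=t$, the parallelograms (9) thus cover an area of at most

$$4d_j\,(2d_j\Delta_j+10\mu_j)\le C\,\frac{2^{-t}}{n_t}\Big(\frac1{n_t}+2^{-j}\Big).$$

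Summation over the $n_t$ values of $j$ and the $2^t$ intervals $I$ proves (a). ∎

*Proof of* (ii), *Theorem* 1. Choose $\theta$ with $1<\theta<\min(2,\beta-1)$, and apply Lemma 5 with $n_t=\lceil(t+4)^\theta\rceil$. Then $\sum1/n_t<\infty$ and $m_t=o(t^\beta)$. For $t_0$ large, the compact set

$$D=[0,1]^2\setminus\bigcup_{t\ge t_0}W_t$$

has area at least $1-\varepsilon$, and $\exp(-(\log1/r)^\beta)\le4^{-m_t}$ whenever $t\ge t_0$ and $r\le2^{4-t}$.

Let $r_0\le2^{-t_0}$. By (b), each $x\in D$ is the tip of a congruent copy $K_x$ of $K$ disjoint from $D$. The set $A=\bigcup_{x\in D}K_x$ belongs to $\mathfrak U(K)$, and $D\subset\partial A$.

For each of the first $n$ sample points which falls at some $x\in D$, add to $A$ a copy of $K_x$ slid slightly along its axis so as to contain $x$. The new set belongs to $\mathfrak U(K)$, and its area exceeds that of $A$ by as little as we please. Hence

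$$G_n(\omega)\ge P_{n\omega}(A)+P_{n\omega}(D)-P_0(A),$$

and the right side tends almost surely to $P_0(D)\ge1-\varepsilon$. ∎

*Proof of* (ii), *Theorem* 2. For large $k$ put $\Lambda_k=\log_2(1/\eta(2^{-k}))$. The sequence $1/\Lambda_k$ is non-increasing and summable, so eventually $\Lambda_k\ge2k$. Apply Lemma 5 with all $n_t$ equal to $n^{(k)}=\lfloor\Lambda_k/20\rfloor$, and put

$$V_k=2^{-k}(W_1\cup\dots\cup W_5).$$

Then $\lambda(V_k\cap U)\le C/\Lambda_k$.

Given $x$, take the vector $e$ which (b) assigns to $2^kx$. Let $2^{-k-1}<\delta\le2^{-k}$ and $\delta/2\le r\le\delta$. Then $2^kr\in(\frac14,1]$, so the corresponding $t$ in (b) is at most 5. Thus $V_k$ contains the disc about $x+re$ of radius

$$2^{-k}4^{-5n^{(k)}}\ge2^{-\Lambda_k}\ge\eta(\delta).$$

For $k_0$ large, the set $D=[0,1]^2\setminus\bigcup_{k\ge k_0}V_k$ therefore has area at least $1-\varepsilon$ and satisfies the needle condition for any $\delta_0\le2^{-k_0}$. Every finite subset of $D$ then belongs to $\mathfrak N_\eta$. Taking the sample points that fall in $D$, we get $G_n(\omega)\ge P_{n\omega}(D)$, which tends almost surely to $P_0(D)$. ∎

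*Acknowledgements.* The compactness argument of Lemma 1 and the use of finite samples in the last proof are taken from [11]. Estimating a sum of tubes through pairwise intersections is Córdoba's method [4]. The dichotomy in Lemma 3 is modelled on the heavy and light edges of Sleator and Tarjan [10]. Lemma 5 is a quantitative, many-scale variant of the Perron tree and "Venetian blind" constructions, for which see [5] and [6].
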